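\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\QIC}{\mathrm{QIC}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Almost Private Computation of Every Function with Lossy Coherent Light,\\ for Honest-but-Curious Parties with Classical Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that two honest-but-curious parties can compute any function of their classical inputs so that neither of them, at any time, holds more than an arbitrarily small amount of information beyond the output. They need only two-mode coherent pulses sent in one direction, a phase shifter, a beamsplitter, one threshold detector and classical communication. Any known loss, detector efficiency and dark count probability are tolerated, short of a completely useless link, and the cost is polynomial in the circuit size. The curious party must send the prescribed messages, but may use a quantum computer, keep its coins in superposition and collect the lost light. With the same equipment and polynomially many pulses, we solve appointment scheduling on $n$ dates with quantum information cost $O(\sqrt n\log^2 n)$. The previous bound at constant loss was linear in $n$.
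\end{abstract}

\section{Introduction}

Alice holds $x\in\{0,1\}^n$, Bob holds $y\in\{0,1\}^n$, and both wish to learn $f(x,y)$. How much else must they reveal to each other? With classical messages the price can be high. In appointment scheduling, $x$ and $y$ are calendars and the goal is to find a date $i$ with $x_i=y_i=1$. Every classical protocol for this task leaks at least $0.48n$ bits at zero error~\cite{BGPW}, and nearly as much at small error~\cite{DFHL}.

Touchette, Lovitz and L\"utkenhaus~\cite{TLL} asked how far this leakage can be reduced using only coherent states and linear optics. They considered honest-but-curious parties, who send the correct messages but otherwise learn what they can. Their protocol passes two optical modes back and forth, and has quantum information cost ($\QIC$) $\widetilde O(n^{2/3})$ on a lossless link. At any fixed transmissivity $\eta<1$ their bound is linear in $n$, and it beats the classical one only above $\eta\approx0.975$. The difficulty appears intrinsic, since a quantum advantage needs many rounds and every round loses light.

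We show that loss is no obstacle in this model, and that much more than appointment scheduling can be done.

\begin{enumerate}
\item \emph{Every function can be computed almost privately over a lossy optical link} (Theorem~\ref{thm:main}). After each message, the state held by either party is determined, up to trace distance $\epsilon$, by its own input and $f(x,y)$. We allow the three imperfections treated in~\cite{TLL}: loss, detector inefficiency and dark counts, with parameters known to the parties. The cost is polynomial in the circuit size and $1/\epsilon$. For appointment scheduling, a party never holds more than $\log(n+1)+o(1)$ bits about the other's calendar.

\item \emph{The quadratic advantage in $\QIC$ survives loss at polynomial cost, up to logarithms} (Theorem~\ref{thm:qic}). $\QIC$ adds up everything a party learns and forgets during the protocol, and is $\Omega(\sqrt n)$ for appointment scheduling even with perfect quantum computers~\cite{BGKMT}. A second protocol on the same link achieves $O(\sqrt n\log^2n)$.

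\item \emph{A general link allows almost private computation exactly when it can distill entanglement} (Theorem~\ref{thm:links}). Here the link is finite-dimensional, local operations are unrestricted, and the curious party holds the environment.
\end{enumerate}

The main idea is to send all the light before the inputs are used. The pulses leave the parties with weakly correlated classical bits. To a curious party who has postponed every measurement, these bits form a pure entangled state. We show how to control this state precisely in spite of the loss. Classical announcements then act on it in many small steps, along a path on which neither party can see the other's input.

Two restrictions matter. The inputs must be classical, since a party with a superposition of inputs can in general learn more from any protocol~\cite{Lo,CDNT}. Also, honesty is assumed, as in~\cite{TLL}, and our protocols do not test it.

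\textbf{Related Works.} The privacy measure in our first result is due to Klauck~\cite{Klauck}. He showed that quantum messages do not enlarge the class of perfectly private functions. He also showed that $AND$ can be computed with arbitrarily small leakage, and disjointness with privacy loss $O(\log^2n)$. For arbitrary functions he obtained small leakage when only the \emph{final} state counts; see~\cite{AK} for a recent use of that weaker model. To our knowledge, small leakage at \emph{all} times for all functions was not known even with perfect channels and quantum computers. Privacy for classical inputs is also studied, for information retrieval, in~\cite{ABCGLS}.

The result does not follow by inserting a private $AND$ into the classical compiler of~\cite{GMW}. That compiler calls $AND$ on private coins, which a curious party can hold in superposition~\cite{SSS}. Earlier general constructions assume coins that cannot be purified~\cite{CKL}, channel noise that neither party can access~\cite{CK}, or ideal subroutines~\cite{DNS}. We assume none of these.

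We use several known tools. Circuits are evaluated on shared bits with Beaver's triples~\cite{GMW,Beaver}. Our pulses are those of Bennett~\cite{Bennett}, and we process them by Maurer's advantage distillation~\cite{Maurer}. The use of weakly entangled states to apply small nonlocal gates comes from~\cite{CDKL}, and the decomposition of a measurement into a random walk from~\cite{OB}. Our scheduling protocol rests on the Zeno mechanism of~\cite{Kwiat,TLL}.

\textbf{Organization.} Section~\ref{sec:ideal} gives the general protocol assuming ideal correlations, and Section~\ref{sec:exp} produces them from a lossy link. Sections~\ref{sec:sched} and~\ref{sec:links} treat appointment scheduling and general links. Appendix~\ref{app:leak} formalizes the model, and the remaining appendices contain the proofs.

\section{Protocol in the Ideal Setting}\label{sec:ideal}

Leakage is measured on the \emph{purified} execution, in which coins are uniform superpositions and measurements are postponed. Bob's \emph{view} is the state of everything outside Alice's laboratory, including the lost light. Alice's view is the state of everything outside Bob's laboratory. No party that sends the prescribed messages can hold more than its view (Lemma~\ref{lem:honest}).

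\begin{definition}
A protocol for $f$ is \emph{$\epsilon$-private} if, after every message, Bob's views on $(x,y)$ and $(x',y)$ are within trace distance $\epsilon$ whenever $f(x,y)=f(x',y)$, and the symmetric condition holds for Alice.
\end{definition}

Our basic resource is a \emph{pair} with parameter $\kappa\in\mathbb C$. It consists of a sign $u$ held by Alice and a sign $v$ held by Bob, whose purified state is
\begin{align*}
\ket{\Phi_\kappa}=\frac{1}{2\sqrt{\cosh(2\re\kappa)}}\sum_{u,v=\pm1}e^{\kappa uv}\ket u\ket v .
\end{align*}
The real part of $\kappa$ correlates the signs. The imaginary part does not affect their distribution, but does affect the views. A pair is consumed as follows, where $A$ and $B$ are signs that Alice and Bob compute from their own records.

\begin{framed}
\noindent\textbf{Procedure} $\Step(\kappa;A,B)$:
\begin{enumerate}
\item Using a fresh pair $\Phi_\kappa$, Alice announces $m_A=uA$.
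\item Bob announces $m_B=vB$. The \emph{outcome} is $\sigma=m_Am_B$.
\end{enumerate}
\end{framed}

Given the announcements, $u$ and $v$ are functions of the other records, and $uv=\sigma AB$. So the step multiplies the purified state of those records by
\begin{align}\label{eq:step}
\frac{e^{\sigma\kappa AB}}{2\sqrt{\cosh(2\re\kappa)}},
\qquad\text{and}\qquad
\Pr[\sigma\mid A,B]=\frac{e^{2\sigma AB\re\kappa}}{2\cosh(2\re\kappa)} .
\end{align}
For imaginary $\kappa$ this is a phase rotation in a random but known direction. For real $\kappa$ it is a weak measurement of $AB$.

A bit $d$ is \emph{shared} if Alice holds $d_A$ and Bob holds $d_B$ with $d=d_A\oplus d_B$. We write $\Step(\kappa;d)$ for the step with $A=(-1)^{d_A}$ and $B=(-1)^{d_B}$. Define the isometry
\begin{align*}
V\ket d=\tfrac1{\sqrt2}\big(\ket0\ket d+\ket1\ket{1\oplus d}\big).
\end{align*}
A \emph{triple} consists of shared bits $k$, $l$ and $kl$ whose purified state is $V^{\otimes3}\,\frac12\sum_{k,l}\ket{k,l,kl}$.

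The next protocol multiplies two shared bits. It has integer parameters $R$ and $L$, and we put $\theta=\pi/(4R)$.

\begin{framed}
\noindent\textbf{Protocol} $\Pi_G$ on shared bits $a,b$:

Take a fresh triple and form the shared bits $d=a\oplus k$ and $e=b\oplus l$.
\begin{enumerate}
\item Repeat $\Step(i\theta;d\oplus e)$ until the outcomes sum to $R$ or $-R$, but at most $L$ times.
\item Run $\Step(\theta;d)$ $L$ times. Set $\hat d=1$ if the outcomes have negative sum, and $\hat d=0$ otherwise.
\item Obtain $\hat e$ from $e$ in the same way.
\end{enumerate}
Compute locally the shares of $\hat d\hat e\oplus\hat d\,l\oplus\hat e\,k\oplus kl$.
\end{framed}

If $\hat d=d$ and $\hat e=e$, the result is $(d\oplus k)(e\oplus l)=ab$. Beaver's classical protocol simply announces $d$ and then $e$. In the purified execution that is not private: between the two announcements, either party can learn $a$ with probability $1/2$. Stage~1 has no effect on the result. Its purpose is to move the state to a point from which $d$ and $e$ can be measured safely.

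\begin{framed}
\noindent\textbf{Protocol} $\Pi_f$ on inputs $x,y$, given a circuit of $AND$, $XOR$ and $NOT$ gates for $f$:
\begin{enumerate}
\item Share $x_i$ as $(x_i,0)$ and $y_i$ as $(0,y_i)$.
\item Evaluate the gates one at a time: $XOR$ and $NOT$ locally, and $AND$ with $\Pi_G$.
\item Alice, and then Bob, announces the shares of the output wires.
\end{enumerate}
\end{framed}

The size of a circuit counts its inputs, gates and outputs.

\begin{theorem}\label{thm:ideal}
Let $f$ have a circuit of size $S$, and let $0<\epsilon<1$. With ideal pairs and triples, $R=\lceil\pi/\epsilon\rceil$ and a suitable $L=O(\epsilon^{-2}\log(2S/\epsilon))$, protocol $\Pi_f$ is $\epsilon$-private and has error at most $\epsilon$.
\end{theorem}

\section{Accounting for Experimental Errors}\label{sec:exp}

We use the error model of~\cite{TLL}. An \emph{optical link} has transmissivity $\eta>0$, and its threshold detector has efficiency $\eta_{det}>0$ and dark count probability $p_{dark}<1$. These numbers are known, and the other components are exact. Put $\tau=\eta\,\eta_{det}$. In the protocol below, $\ket{u\alpha,1}$ is a two-mode coherent state.

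\begin{framed}
\noindent\textbf{Protocol} $\Pi_P$ for a pair $\Phi_\kappa$, with $j$ levels and $\alpha=2\kappa/(\tau2^j)$:

\smallskip\noindent To make a pair of level $0$:
\begin{enumerate}
\item Alice picks a random sign $u$ and sends $\ket{u\alpha,1}$.
\item Bob picks a random sign $v$ and multiplies the first amplitude by $v$. He mixes the modes on a balanced beamsplitter and measures the difference port with the detector.
\item Bob announces whether it clicked. If it did, they start again. Otherwise they keep $(u,v)$.
\end{enumerate}
To make a pair of level $i+1$:
\begin{enumerate}
\item Make two pairs $(u,v)$ and $(u',v')$ of level $i$.
\item Alice announces $uu'$ and Bob announces $vv'$. If these differ, they start again. Otherwise they keep $(u,v)$.
\end{enumerate}
Output a pair of level $j$.
\end{framed}

Each level doubles the parameter of the pair, and also doubles the mean number of undetected photons that depend on $u$ and $v$. The parameter is linear in $\alpha$, while the photon number is quadratic. For fixed $\kappa$, the dependence of the lost light on the kept signs therefore vanishes as $j$ grows. Dark counts only lower the rate, since clicks are discarded. Triples can in turn be made from pairs (Lemma~\ref{lem:table}). This gives our main result.

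\begin{theorem}\label{thm:main}
Let $f$ have a circuit of size $S$, and let $0<\epsilon<1$. Over any optical link, $f$ can be computed on classical inputs by an $\epsilon$-private protocol with error at most $\epsilon$. Its only quantum operations are the level-$0$ trials of $\Pi_P$, with $|\alpha|\le1$, and all of them precede the use of the inputs. The number of pulses, the classical communication and the running time are polynomial in
\begin{align*}
S,\qquad \frac1\epsilon,\qquad \frac1{\eta\,\eta_{det}},\qquad\frac1{1-p_{dark}} .
\end{align*}
\end{theorem}

Take $\epsilon=n^{-2}$. By~\eqref{eq:afw}, for every input distribution and at all times, Bob's view $B$ satisfies $I(X;B\mid Y,f(X,Y))=o(1)$, and likewise for Alice. If $f$ is the earliest common date, the parties learn that date and essentially nothing else. The dependence on $\epsilon$ cannot be better than polynomial, since $AND$ already needs $\Omega(\epsilon^{-1/2})$ rounds~\cite[Theorem 6]{Klauck}.

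\section{Appointment Scheduling with Low Information Cost}\label{sec:sched}

Theorem~\ref{thm:main} bounds the information held at each time. We now turn to the cumulative measure $\QIC$ used in~\cite{TLL}, which needs a different protocol.

Let $n\ge2$, let $r$ be the power of two in $[\sqrt n,2\sqrt n)$, and put $N=2r$, $\omega=e^{2\pi i/N}$ and $\ket{+_k}=(\ket0+\omega^k\ket1)/\sqrt2$. With $\mathsf H$ the Hadamard matrix, we use classical records with purified states
\begin{align*}
\ket\Omega=\frac1{\sqrt{2N}}\sum_{k\in\mathbb Z_N}\ \sum_{b',o\in\{0,1\}}\bra o\mathsf H^{b'}\ket{+_k}\,\ket k\ket{b',o},
\qquad
\ket F=\frac1N\sum_{u,v\in\mathbb Z_N}\omega^{uv}\ket u\ket v .
\end{align*}
In both, Alice holds the first register and Bob the second. Both can be made from pairs.

\begin{framed}
\noindent\textbf{Protocol} $\Pi_A$ on Alice's bit $a$ and Bob's bit $b$:

Take one copy $(k;b',o)$ of $\Omega$ and $r$ copies $(u_t;v_t)$ of $F$. Sums are modulo $N$.
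\begin{enumerate}
\item Bob announces $b'\oplus b$. If it is $1$, the run ends with score $0$.
\item Alice announces $z_0=k-\sum_tu_t$.
\item For $t=1,\dots,r$:
\begin{itemize}
\item If $b=1$, Bob announces $c_t=v_t$. If $b=0$, he picks a random bit $p_t$ and announces $c_t=v_t+o-p_t$.
\item Alice announces $z_t=u_t+a$.
\end{itemize}
\item If $b=1$, Bob records the score $(-1)^o\cos\big(\pi(z_0+\dots+z_r)/r\big)$.
\end{enumerate}
\end{framed}

\begin{framed}
\noindent\textbf{Protocol} $\Pi_D$ on calendars $x,y\in\{0,1\}^n$:

Prepare all copies of $\Omega$ and $F$ in advance. Then, for $i=1,\dots,n$:
\begin{enumerate}
\item Run $\Pi_A$ on $(x_i,y_i)$ a total of $K$ times.
\item Bob announces the verdict $1$ if $y_i=1$ and the scores have negative sum, and $0$ otherwise.
\item On verdict $1$, both output $i$ and stop.
\end{enumerate}
If every verdict is $0$, both output $\emptyset$.
\end{framed}

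In the purified execution, each pass through step~3 of $\Pi_A$ rotates one of Bob's qubits by $\pi a/r$. The rotations accumulate on a single qubit if $b=1$, and are spread over $r$ qubits if $b=0$. This is the mechanism of~\cite{TLL}, but the rounds no longer involve any light.

\begin{theorem}\label{thm:qic}
Over any fixed optical link, $\Pi_D$ with a suitable $K=O(\log n)$ can be implemented with polynomially many pulses and in polynomial time, so that it solves appointment scheduling with error at most $1/n$ and
\begin{align*}
\QIC(\Pi_D)=O(\sqrt n\log^2n).
\end{align*}
The constant in this bound does not depend on $\eta$, $\eta_{det}$ or $p_{dark}$.
\end{theorem}

\section{General Links}\label{sec:links}

Now let the link be any finite-dimensional quantum channel, assisted by two-way classical communication. The parties have arbitrary local operations and no prior entanglement. The environment holds the complementary output of each use of the link and a copy of each classical message, and it counts towards the view of either party. Call the link \emph{distillable} if the parties can use it to herald an entangled two-qubit state with positive probability.

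\begin{theorem}\label{thm:links}
Over a distillable link, every function on a finite domain has an $\epsilon$-private protocol with error at most $\epsilon$, for every $\epsilon>0$. Over any other link, $AND$ has no such protocol for $\epsilon<1/16$.
\end{theorem}

Almost private computation thus demands more of a link than key distribution, which is possible over some links that are not distillable~\cite{HHHLO}.

\section{Discussion}

For honest-but-curious parties with classical inputs, lossy coherent light gives almost perfect privacy for every function. Loss, inefficiency and dark counts affect only the running time. The many rounds that a quantum advantage requires can all be classical, so no quantum state has to survive from one round to the next.

These are feasibility results. The polynomials have large degree, and at the parameters of~\cite{TLL} their protocol remains the one to implement. We have also not treated phase noise or errors in calibration. It would be useful to know whether the number of pulses can be made nearly linear in the circuit size. A second question is how much of the honesty assumption can be checked. In our protocols, a party that replaced its messages in stage~1 of $\Pi_G$ by fresh random bits would be dishonest, but would not be noticed.

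\appendix
\section*{Appendix}

\section{Information Leakage}\label{app:leak}

\subsection{Purified executions}

We pad every protocol with dummy messages to a fixed schedule. In the purified execution the inputs are used only as controls, every local operation is an isometry, and the sender of a classical message keeps a copy. Loss is a beamsplitter whose second output goes to the environment. For fixed inputs the global state is pure, and both views are block diagonal in the transcript.

We simplify states by local reversible operations, such as erasing a record that is a function of the same party's other records, or removing a phase that depends only on them. These operations depend only on that party's input. They do not affect privacy or any information quantity below. Vectors of norm at most one at Euclidean distance $\delta$ have reduced operators within trace distance $\delta$.

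Fix a party and its input, and count the link and the environment as part of its laboratory. Its \emph{behaviour} up to message $t$ is the channel from all registers entering the laboratory to all registers leaving it. An implementation of the party is \emph{honest} if its behaviour is the prescribed one for every $t$. It may otherwise do anything. The following fact is standard (compare~\cite{GW}).

\begin{lemma}\label{lem:honest}
After any message, the memory of an honest implementation is obtained from the purified view by a channel that does not depend on the other party's input.
\end{lemma}

\begin{proof}
Purify the implementation. Up to message $t$, it and the purified party are two isometries from the incoming registers to the outgoing registers and a memory. They dilate the same channel, so they differ by a partial isometry on the memory. The global state is obtained by contracting such an isometry with that of the other party along the message registers. Hence the two global states differ by the same partial isometry. Finally, trace out the purifying registers that were added.
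\end{proof}

\subsection{Quantum information cost}

Let $C_t$ be the $t$-th message, and let $A_t,B_t$ be the memories while it is in transit. Following~\cite{Touchette,LT},
\begin{align*}
\QIC(\Pi,\mu)=\sum_t I(X;C_t|YB_t)+I(Y;C_t|XA_t),\qquad\QIC(\Pi)=\max_\mu\QIC(\Pi,\mu).
\end{align*}
As in~\cite{TLL}, lost light is counted here with the receiver. Let $I^B_t$ be the mutual information between $X$ and Bob's registers, given $Y$, after message $t$ is delivered. Define $I^A_t$ symmetrically. The chain rule and isometric invariance give
\begin{align}\label{eq:variation}
\QIC(\Pi,\mu)=\sum_t|I^A_t-I^A_{t-1}|+|I^B_t-I^B_{t-1}| .
\end{align}
Write $h$ for the binary entropy. If $X$ has $n$ bits and $\rho,\rho'$ are within trace distance $\delta\le1$, then by~\cite{Winter}
\begin{align}\label{eq:afw}
|H(X|B)_\rho-H(X|B)_{\rho'}|\le2\delta n+(1+\delta)\,h\!\left(\frac{\delta}{1+\delta}\right).
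\end{align}

\section{Information Leakage Analysis: Ideal Setting}

This appendix proves Theorem~\ref{thm:ideal}. Call $g:\{0,1\}^2\to\mathbb C$ \emph{flat} if its Walsh transform $\sum_{d,e}g(d,e)(-1)^{pd+qe}$ has the same modulus for all $p,q\in\{0,1\}$.

\begin{lemma}\label{lem:flat}
Suppose that $(-1)^{de}w(d,e)$ is flat, and let
\begin{align*}
\ket{\chi^w_{ab}}=\sum_{k,l}w(k\oplus a,l\oplus b)\ket{k,l,kl}.
\end{align*}
Then each party's reduced operator of $V^{\otimes3}\ket{\chi^w_{ab}}$ is independent of $(a,b)$.
\end{lemma}

\begin{proof}
Direct calculation gives $V\mathsf H\ket p=\mathsf H\ket p\otimes\mathsf H\ket p$. So both reduced operators are diagonal in the Hadamard basis, with entries $|\bra{p,q,s}\mathsf H^{\otimes3}\ket{\chi^w_{ab}}|^2$. Substituting $k=d\oplus a$ and $l=e\oplus b$,
\begin{align*}
\sqrt8\,\bra{p,q,s}\mathsf H^{\otimes3}\ket{\chi^w_{ab}}=(-1)^{pa+qb+sab}\sum_{d,e}(-1)^{sde}w(d,e)\,(-1)^{(p+sb)d+(q+sa)e}.
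\end{align*}
For $s=0$ the sum does not involve $a$ or $b$. For $s=1$ its modulus is constant by flatness.
\end{proof}

The next lemma shows that $\Pi_G$ follows a path of such states.

\begin{lemma}\label{lem:path}
Let $w(d,e)=\exp\big(i\phi(-1)^{d\oplus e}\big)\,g_1(d)\,g_2(e)$ with $\phi$ real. Then $(-1)^{de}w(d,e)$ is flat in each of two cases:
\begin{enumerate}
\item[(i)] $g_1=g_2=1$, and $\phi$ is arbitrary;
\item[(ii)] $\phi=\pm\pi/4$, and $g_1,g_2$ are arbitrary real functions.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=\exp(-2i\phi)$ and drop a common factor $\exp(i\phi)$. In case (i) the values at $00,01,10,11$ are $1,z,z,-1$, and the transform is $2z,2,2,-2z$. In case (ii), $z=\mp i$, so $z^2=-1$ and the function is $z^dg_1(d)\cdot z^eg_2(e)$. Its transform is
\begin{align*}
\big(g_1(0)+(-1)^pz\,g_1(1)\big)\big(g_2(0)+(-1)^qz\,g_2(1)\big).
\end{align*}
Since $z$ is imaginary, the modulus does not depend on $p$ or $q$.
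\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ideal}]
\emph{Error.} Say that stage~1 of $\Pi_G$ fails if its sum does not reach $\pm R$, and that stage~2 or~3 fails if $\hat d\ne d$ or $\hat e\ne e$. By~\eqref{eq:step}, the sum in stage~1 is a simple random walk. From any point of $[-R,R]$ it reaches $\pm R$ in expected time at most $R^2$, so it fails with probability at most $2^{-\lfloor L/(2R^2)\rfloor}$. Given $d$, the outcomes in stage~2 are independent with mean $(-1)^d\tanh2\theta$. By Hoeffding's inequality this stage fails with probability at most $\exp(-L\tanh^2(2\theta)/2)$, and the same holds for stage~3. Choose $L=O(R^2\log(2S/\epsilon))$ so that the probability of any failure in $\Pi_f$ is at most $(\epsilon/4)^2$. Without failures the output is correct.

\emph{Between steps.} Fix $(x,y)$. At a given time, let $\Gamma$ be the projection of the global state onto those records in which no completed stage has failed. All operations of $\Pi_f$ are classical, so squared norms are probabilities, and $\Gamma$ is within $\epsilon/4$ of the global state.

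Consider a time between two steps, and let $a,b$ be the true values of the wires entering the current gate. We claim that the component of $\Gamma$ with transcript $m$ is a scalar $c_m$ times the tensor product of
\begin{itemize}
\item the inputs, the copies of $m$, and the unused pairs and triples;
\item a state $V^{\otimes3}\ket{k,l,kl}$ for each finished $AND$ gate, with $k,l$ determined by $x,y,m$;
\item the vector $V^{\otimes3}\ket{\chi^{w_m}_{ab}}$ for the current gate.
\end{itemize}
Moreover, $c_m$ and $w_m$ do not depend on $(x,y)$, and $w_m$ has one of the forms in Lemma~\ref{lem:path}.

This follows by induction. A fresh triple has $w_m=1$. As no earlier gate has failed, the shares of the incoming wires add up to $a$ and $b$ on every basis state in the support. So the operator~\eqref{eq:step} multiplies $w_m$ by a function of $(d,e)$ and leaves the other factors unchanged. A step of stage~1 adds $\sigma\theta$ to $\phi$, which preserves case~(i). If stage~1 does not fail, it ends at $\phi=\pm\pi/4$. A step of stage~2 multiplies $g_1(d)$ by the real function $\exp(\sigma\theta(-1)^d)$, and the projection at the end of that stage multiplies it by the indicator of $d=\hat d$. Stage~3 acts on $g_2$ in the same way. These operations preserve case~(ii). At the end $w_m$ is supported on $(\hat d,\hat e)$, so the gate is finished with $k=\hat d\oplus a$ and $l=\hat e\oplus b$. We absorb $w_m(\hat d,\hat e)$ into $c_m$. This proves the claim.

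Each half of $V\ket k$ is maximally mixed. With Lemmas~\ref{lem:flat} and~\ref{lem:path}, it follows that each party's reduced operator of $\Gamma$ is independent of the other party's input.

\emph{Within a step.} Consider the time just after Alice's announcement. For $\kappa\in\{\theta,i\theta\}$ we have $\|\Phi_\kappa-\Phi_0\|\le\theta\le\epsilon/4$, because the angle between these vectors is $\arctan\tanh\theta$ or $\theta$. Replace this one pair by the product state $\Phi_0$. Then $m_A$ is a uniform public coin and, once Alice erases $u=m_AA$, it is in tensor product with everything else. The reduced operators are again independent of the other party's input.

\emph{The output.} On the support of $\Gamma$, the two strings of output shares add up to $f(x,y)$. Either party can therefore reproduce the effect of either announcement on its reduced operator by measuring its own shares and, if needed, adding $f(x,y)$.

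Thus every view is within $\epsilon/2$ of an operator determined by that party's input and $f(x,y)$. The triangle inequality completes the proof.
\end{proof}

\section{Information Leakage Analysis: Experimental Errors}

A protocol without inputs \emph{prepares $\psi$ to within $\delta$} if its final purified state is within Euclidean distance $\delta$ of $\psi\otimes J$. Here $\psi$ is the state of designated records, and $J$ is some state of all other registers, including the environment. Errors add under composition. Replacing ideal resources by prepared ones changes every later global state by at most the total error, apart from the factor $J$, which is independent of the inputs and is never used again.

\subsection{Pairs from pulses}

\begin{lemma}\label{lem:pair}
For $\kappa\in\mathbb C$ and $0<\delta<1$, a truncation of $\Pi_P$ with $|\alpha|\le 1$ prepares $\Phi_\kappa$ to within $\delta$, and its number of pulses is
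\begin{align*}
O\!\left(\frac{1}{\delta^2(1-p_{dark})}\Big(1+\frac{|\kappa|^2}{\tau^2\delta^2}\Big)^2\right).
\end{align*}
\end{lemma}

\begin{proof}
Let $j\ge0$ be least with $2^j\ge16|\kappa|^2/(\tau\delta)^2$. Then $|\alpha|^2\le2^j|\alpha|^2\le\delta^2/4$.

\emph{Level $0$.} Model the detector as a loss $\eta_{det}$, followed by an ideal threshold detector and an independent dark count. For fixed $v$, the optical network with its loss modes is a real orthogonal transformation of the amplitudes. Its output is the coherent state with amplitude vector $u\alpha\,\mathbf s_v+\mathbf r$, where $\mathbf s_v$ and $\mathbf r$ are real orthonormal vectors and $\mathbf r$ does not depend on $v$. Their entries in the detected mode are $v\sqrt{\tau/2}$ and $-\sqrt{\tau/2}$. Let $\mathbf s'_v,\mathbf r'$ consist of the remaining entries. Orthogonality gives $\mathbf r'\cdot\mathbf s'_v=v\tau/2$.

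The amplitude for no click is
\begin{align*}
\sqrt{1-p_{dark}}\;e^{-\tau|uv\alpha-1|^2/4}=\sqrt{1-p_{dark}}\;e^{-\tau(1+|\alpha|^2)/4}\;e^{uv\tau\re\alpha/2}.
\end{align*}
Averaging its square over $u,v$, a trial succeeds with probability at least $(1-p_{dark})/e$. With $D$ the displacement operator, the remaining modes are in the state
\begin{align*}
\ket{\mathbf r'+u\alpha\,\mathbf s'_v}=e^{i\im(u\alpha\,\mathbf r'\cdot\mathbf s'_v)}D(\mathbf r')\ket{u\alpha\,\mathbf s'_v}=e^{iuv\tau\im\alpha/2}D(\mathbf r')\ket{u\alpha\,\mathbf s'_v}.
\end{align*}
Say that a state has \emph{type} $(\lambda,\nu)$ if it is proportional to $\sum_{u,v}e^{\lambda uv}\ket u\ket v\otimes U\ket{\gamma_{uv}}$, where $U$ is a unitary independent of $u,v$ and each $\ket{\gamma_{uv}}$ is a coherent state with mean photon number at most $\nu$. We have shown that a pair of level $0$ has type $(\tau\alpha/2,|\alpha|^2)$.

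\emph{Higher levels.} Take two pairs of type $(\lambda,\nu)$. The signs $uv$ and $u'v'$ are independent and identically distributed, so the announcements agree with probability at least $1/2$. If both equal $m$, then $u'=mu$ and $v'=mv$ can be erased locally, and $u'v'=uv$. The resulting state has type $(2\lambda,2\nu)$. A pair of level $j$ therefore has type $(\kappa,2^j|\alpha|^2)$, and takes at most $4^je/(1-p_{dark})$ pulses on average.

A coherent state with mean photon number $\nu$ is at distance $(2-2e^{-\nu/2})^{1/2}\le\sqrt\nu$ from the vacuum. Hence the final pair and its modes are within $\delta/2$ of $\Phi_\kappa\otimes U\ket{\mathrm{vac}}$. Given the transcript, all discarded material is in tensor product with them. Different transcripts are orthogonal, so the same bound holds after summing over transcripts.

Finally, stop after $16/\delta^2$ times the above bound on the expected number of pulses, and output fresh coins if no pair is ready. By Markov's inequality this branch has norm at most $\delta/4$, so it adds at most $\delta/2$ to the distance.
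\end{proof}

\subsection{Other resources from pairs}

\begin{lemma}\label{lem:table}
Let $M$ be a complex matrix with $2^m$ rows, each of unit norm, and $2^\ell\le8$ columns. For $0<\delta<1/2$, the state $2^{-m/2}\sum_{a,b}M_{ab}\ket a\ket b$ can be prepared to within $\delta$ from $(1/\delta)^{O(1)}$ ideal pairs with $|\kappa|=O(\log(1/\delta))$.
\end{lemma}

\begin{proof}
Let $\gamma$ be a small constant multiple of $\delta$. Form $M'$ by replacing every entry of modulus below $\gamma$ by $\gamma$. The principal logarithms of its entries have modulus at most $\Lambda=\ln(1/\gamma)+\pi$. Expanding each row in characters,
\begin{align*}
\ln M'_{ab}=\sum_{s\in\{0,1\}^\ell}c_s(a)(-1)^{s\cdot b},\qquad|c_s(a)|\le\Lambda .
\end{align*}
Let $Q=\lceil\log(\Lambda/\gamma)\rceil$. Binary expansion of the real and imaginary parts gives signs $A_{sq}(a),A'_{sq}(a)$ with
\begin{align*}
\Big|c_s(a)-\sum_{q=1}^Q\Lambda2^{-q}\big(A_{sq}(a)+iA'_{sq}(a)\big)\Big|\le2\gamma .
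\end{align*}
Alice picks $a$ and Bob picks $b$ uniformly. For all $s$ and $q$ they run
\begin{align*}
\Step\big(\Lambda2^{-q};A_{sq}(a),(-1)^{s\cdot b}\big)\quad\text{and}\quad\Step\big(i\Lambda2^{-q};A'_{sq}(a),(-1)^{s\cdot b}\big).
\end{align*}
They succeed if every outcome is $+1$. By~\eqref{eq:step}, the state is then proportional to $\sum_{a,b}M'_{ab}e^{\xi_{ab}}\ket a\ket b$ with $|\xi_{ab}|\le16\gamma$. After normalization it is within $O(\gamma)$ of the target.

Whatever the records, a step has outcome $+1$ with probability at least $\frac12e^{-4|\re\kappa|}$. So an attempt succeeds with probability at least $2^{-16Q}e^{-32\Lambda}=\gamma^{O(1)}$. After $(1/\gamma)^{O(1)}$ independent attempts, the probability that all have failed is at most $\gamma^2$. The parties keep the first success. Given the transcript, it is in tensor product with the other attempts.
\end{proof}

\begin{lemma}\label{lem:fourier}
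The state $F$ can be prepared to within $\delta$ from $\mathrm{poly}(\log N,\log(1/\delta))$ ideal pairs with $|\kappa|\le\pi$.
\end{lemma}

\begin{proof}
The parties pick $u$ and $v$ uniformly. Write them in binary and encode each bit as a sign. Up to local phases, $\omega^{uv}$ is then a product of $\log^2N$ factors $e^{i\phi AB}$, where $A$ is one of Alice's signs and $B$ one of Bob's. To apply such a factor, as in~\cite{CDKL}, run steps with parameters $i\phi,2i\phi,4i\phi,\dots$, reduced modulo $2\pi i$, until an outcome is $+1$. The total angle is $(2^t-2^{t-1}-\dots-1)\phi=\phi$. Each outcome is uniform, so $O(\log(N/\delta))$ steps per factor suffice except with total probability $\delta^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:ideal} with $\epsilon/2$. It uses $\mathrm{poly}(S,1/\epsilon)$ pairs and triples. A triple has the form in Lemma~\ref{lem:table}, with an $8\times8$ matrix whose nonzero entries are four copies of $1/2$ in each row. By Lemmas~\ref{lem:pair} and~\ref{lem:table}, all these resources can be prepared in advance, to within $\epsilon/4$ in total, at the stated polynomial cost. During the preparation the inputs are not used, so nothing leaks. Afterwards each view is within $\epsilon/4$ of the ideal view tensored with a fixed state. The privacy parameter is at most $\epsilon/2+2\cdot\epsilon/4$, and the error is at most $\epsilon/2+\epsilon/4$.
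\end{proof}

\section{Information Leakage Analysis for Appointment Scheduling}

\subsection{The subroutine $\Pi_A$}

\begin{lemma}\label{lem:and}
With ideal resources, $\Pi_A$ has the following properties.
\begin{enumerate}
\item[(i)] If $b=1$, the expected score is $(-1)^a/4$.
\item[(ii)] Alice's view is always independent of $b$.
\item[(iii)] If $b=0$, Bob's view consists of at most $r$ copies of $\ket{+_{-a}}$, up to isometries and tensor factors independent of $a$. Their number depends only on the time and on the uniformly random first message, and never decreases.
\end{enumerate}
\end{lemma}

\begin{proof}
The run passes step~1 with probability $1/2$. If it does and $b=1$, then $k$ is uniform, $\mathbb E[(-1)^o\mid k]=\cos(\pi k/r)$, and $z_0+\dots+z_r=k+ra$. The average of $\cos^2(\pi k/r)$ is $1/2$, which gives~(i).

For the views, apply $\mathsf H^{b'}$ to Bob's register $o$ and call the result $p$. This change of basis commutes with all messages, since a message depends on $o$ only when $b'=0$. It leaves $b'$ in tensor product with the rest, so the first message is an independent uniform bit. If the run continues, the amplitudes are proportional to $\omega^{pk}\prod_t\omega^{u_tv_t}$. After $z_0$ is announced and $k$ erased, they are proportional to
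\begin{align*}
\omega^{pz_0}\prod_t\omega^{u_t(v_t+p)} .
\end{align*}
Bob removes the first phase and relabels $v'_t=v_t+p$. The parties now hold $r$ copies of $F$ in the registers $(u_t;v'_t)$, and $p$ is in the state $\ket{+_0}$.

If $b=1$, let $p_t$ denote the register $p$ for every $t$. Then $c_t=v'_t-p_t$ for both values of $b$. Suppose that before round $t$ the qubit $p_t$ is unentangled and has equal weight on $0$ and $1$, as is true initially. The message $c_t$ is uniform. Once Bob erases $v'_t$, Alice's register is in the state $N^{-1/2}\sum_{u_t}\omega^{u_t(c_t+p_t)}\ket{u_t}$, controlled on $p_t$. She sees an equal mixture of the two Fourier states labelled $c_t$ and $c_t+1$, whatever $b$ is.

The reply $z_t$ is also uniform. Once Alice erases $u_t$, it leaves the phase
\begin{align*}
\omega^{(z_t-a)(c_t+p_t)}=\omega^{z_t(c_t+p_t)}\cdot\omega^{-ac_t}\cdot\omega^{-ap_t}.
\end{align*}
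Bob removes the first factor and Alice the second. So the round consumes one copy of $F$, creates two uniform public values, and applies $\mathrm{diag}(1,\omega^{-a})$ to $p_t$. This maintains our supposition and proves~(ii). If $b=0$, each $p_t$ is a fresh qubit $\ket{+_0}$, which becomes $\ket{+_{-a}}$ and is not used again. This proves~(iii).
\end{proof}

\subsection{$\QIC$ of $\Pi_D$}

\begin{proof}[Proof of Theorem~\ref{thm:qic}]
The state $\Omega$ has the form in Lemma~\ref{lem:table}, with four columns and efficiently computable entries. By Lemmas~\ref{lem:pair}--\ref{lem:fourier}, all resources can be prepared to within $n^{-4}$ at polynomial cost. The preparation does not use the inputs and contributes nothing to $\QIC$. After it there are $T=K(2r+2)+1$ messages per date.

Compare the execution with an \emph{ideal process}, in which the resources are ideal and the verdict on date $i$ is a fresh public register set to $x_iy_i$. By Lemma~\ref{lem:and}(i) and Hoeffding's inequality, some $K=O(\log n)$ makes each verdict wrong with probability at most $n^{-10}/4$. Replacing one verdict by the correct value then moves the global state by at most $n^{-5}$. So the two processes stay within $2n^{-4}$ of each other, and the error is at most $1/n$. By~\eqref{eq:afw}, each of the $nT$ terms of~\eqref{eq:variation} differs between them by $O(n^{-3})$. It remains to bound~\eqref{eq:variation} for the ideal process, in which the dates are in tensor product for fixed inputs.

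Fix $\mu$. Let $Z$ be the first common date, with $Z=n+1$ if there is none. By Lemma~\ref{lem:and}(ii), $I^A_t$ is the entropy of the verdicts so far, given $X$. It is nondecreasing and at most $\log(n+1)$.

For Bob, it suffices to bound the sum for each fixed value $Y=y$, and we condition on this throughout. Bob knows whether $Z\ge i$ when date $i$ begins, and this date is processed only in that event. Given $Z\ge i$, let $B$ denote his registers from earlier dates and $D$ those of date $i$ at some moment. They are independent given $X$, and $D$ depends only on $X_i$. Hence
\begin{align}\label{eq:date}
0\le I(X;BD\mid Z\ge i)-I(X;B\mid Z\ge i)\le I(X_i;D\mid Z\ge i).
\end{align}

If $y_i=1$, then by~\eqref{eq:date} each of the $T$ messages changes Bob's information by at most $\Pr[Z\ge i]\,H(X_i\mid Z\ge i)$. By the chain rule,
\begin{align*}
\sum_{i:\,y_i=1}\Pr[Z\ge i]\,H(X_i\mid Z\ge i)=H(Z)\le\log(n+1).
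\end{align*}
These dates contribute at most $T\log(n+1)$.

If $y_i=0$, then by Lemma~\ref{lem:and}(iii) Bob's information never decreases during date $i$. At its end, $D$ can be produced from $rK$ copies of $\ket{+_{-x_i}}$. The two possible states of these copies have overlap
\begin{align*}
\beta=\cos^{rK}\!\Big(\frac{\pi}{2r}\Big)\ge1-\frac{\pi^2K}{8r}.
\end{align*}
Any mixture of two pure states with overlap $\beta$ has an eigenvalue at least $(1+\beta)/2$, and so has entropy at most $h((1-\beta)/2)$. By~\eqref{eq:date} the date contributes $O(K\log r/r)$. Altogether,
\[
\QIC(\Pi_D)=O\Big(rK\log n+\frac{nK\log r}{r}\Big)=O(\sqrt n\log^2n).\qedhere
\]
\end{proof}

\section{Analysis of General Links}

\begin{proof}[Proof of Theorem~\ref{thm:links}]
Suppose that the link is distillable. Copies of any entangled two-qubit state can be converted, by local operations and classical communication, into an EPR pair of fidelity arbitrarily close to one~\cite{HHH}. By teleportation the parties obtain two qubits arbitrarily close to $\Phi_\kappa$. By Uhlmann's theorem the global state is then arbitrarily close to some $\Phi_\kappa\otimes J$. This replaces Lemma~\ref{lem:pair} in the proof of Theorem~\ref{thm:main}, and gives the first statement.

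Conversely, suppose that $AND$ has an $\epsilon$-private protocol with error at most $\epsilon<1/16$. Following~\cite{Lo,CDNT}, we run it on superposed inputs. Let $\Psi_{xy}$ be its final purified state, without the input registers. Bob's views on $(0,0)$ and $(1,0)$ are within $\epsilon$, so Uhlmann's theorem gives a unitary $U_A$ in Alice's laboratory with $\|U_A\Psi_{10}-\Psi_{00}\|\le\sqrt{2\epsilon}$. Similarly there is $U_B$ in Bob's laboratory with $\|U_B\Psi_{01}-\Psi_{00}\|\le\sqrt{2\epsilon}$. Therefore
\begin{align*}
|\langle U_B\Psi_{01},U_A\Psi_{10}\rangle|\ge1-4\epsilon .
\end{align*}

Let both parties run the purified protocol with their input qubits in the state $(\ket0+\ket1)/\sqrt2$. Alice measures and announces her output, and they continue only if it is $0$. Let $P$ be the corresponding projector. They apply $U_A$ and $U_B$, each controlled on its owner's input qubit, and keep only these two qubits. The resulting density matrix has entries proportional to $\langle\xi_{x'y'},\xi_{xy}\rangle$, where $\xi_{xy}=U_A^xU_B^yP\Psi_{xy}$.

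By correctness, $\|P\Psi_{11}\|\le\sqrt\epsilon$, and $\|P\Psi_{xy}-\Psi_{xy}\|\le\sqrt\epsilon$ for the other three inputs. Since $\epsilon<1/16$,
\begin{align*}
|\langle\xi_{01},\xi_{10}\rangle|\ge1-4\epsilon-2\sqrt\epsilon>\sqrt\epsilon\ge\|\xi_{00}\|\,\|\xi_{11}\| .
\end{align*}
So the partial transpose has a negative principal minor on the rows $00$ and $11$. The heralded state is entangled~\cite{Peres}, and the link is distillable.
\end{proof}

\end{document}
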